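# Quadratic Systems with a Slightly Perturbed Worst-Case Design Can Be Solved in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a real or complex vector $x$ from the equations $y_i=|\langle a_i,x\rangle|^2$, $1\le i\le m$. For Gaussian $a_i$, Chen and Candès showed that $O(n)$ equations in $n$ unknowns can be solved in essentially linear time. We prove that a small amount of randomness suffices. The design may be an *arbitrary* unknown matrix plus a Gaussian perturbation of relative size $\sigma$. If $m\gtrsim n/\sigma^2$, our algorithm recovers every $x$ to accuracy $\epsilon$ in expected time $\sigma^{-O(1)}mn\log(n/\epsilon)$, and it is stable under adversarial noise. The Gaussian guarantee is the case in which the arbitrary matrix vanishes and $\sigma=1$. A lower bound for low-degree polynomials matches the sample size $n/\sigma^2$.

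## 1 Introduction

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and let $n\ge2$. We observe design vectors $a_i\in\mathbb F^n$ together with

$$y_i=|a_i^*x|^2,\qquad i=1,\dots,m, \tag{1}$$

and wish to find $x\ne0$. This is the phase retrieval problem, which is NP-hard in general. We also consider noisy data

$$y_i=|a_i^*x|^2+\eta_i,\qquad i=1,\dots,m. \tag{2}$$

A global phase cannot be identified, so errors are measured by $\operatorname{dist}(z,x)=\min_{\zeta\in\mathbb F,\,|\zeta|=1}\|z-\zeta x\|$.

We write $A$ for the matrix with rows $a_i^*$ and put $\mathcal A(X)=(a_i^*Xa_i)_{i\le m}$. The nuclear norm is $\|\cdot\|_*$, and $\|v\|_{\rm av}=\frac1m\sum_i|v_i|$. The letters $c,C$ and the symbols $\lesssim$, $O(\cdot)$ refer to universal constants.

### 1.1 Random designs

For Gaussian designs, the semidefinite program PhaseLift succeeds with $O(n)$ equations [2, 3]. Wirtinger flow [4] avoids lifting. Its truncated version (TWF), due to Chen and Candès [1], converges geometrically with $O(n)$ equations. Counting the power iterations in its initialization, TWF takes $O(mn\log(n/\epsilon))$ operations.

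Later work sharpened the Gaussian constant. In the real case, approximate message passing reaches any fixed accuracy once $m/n$ exceeds about $1.13$ [5, 6]. Other work treats sub-Gaussian designs under isotropy and moment conditions [7, 8, 9], or Gaussian designs with a small contaminated fraction [10]. In all these results, most rows come from a well-behaved distribution whose moments supply a spectral estimate or a dual certificate.

### 1.2 This paper: smoothed designs

We follow the smoothed analysis of Spielman and Teng [11] and assume only that

$$A=\bar A+\sigma G,\qquad \|\bar A\|\le\sqrt m,\qquad 0<\sigma\le1. \tag{3}$$

Here $\bar A\in\mathbb F^{m\times n}$ is arbitrary, and the real coordinates of $G\in\mathbb F^{m\times n}$ are i.i.d. $\mathcal N(0,1)$. Since $\|G\|\asymp\sqrt m$, the parameter $\sigma$ is the relative size of the perturbation. The algorithm knows $A$ and $\sigma$, but not $\bar A$. The signal and the noise may be chosen after $G$ is drawn.

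Our method has two stages.

1. **Initialization:** fit a positive semidefinite matrix to the data at low accuracy, using only matrix-vector products, and extract a vector from it.
2. **Loop:** refine this vector by subgradient steps on the absolute residuals.

The main mathematical contribution is to show that every positive semidefinite fit is close to $xx^*$, whatever $\bar A$ may be.

### 1.3 Two examples

First, let $\bar A$ consist of $m/n$ stacked copies of $\sqrt n\,I$. The unperturbed equations reveal only the moduli $|x_j|$. All information about signs must come from the perturbation.

Second, take $\mathbb F=\mathbb R$ and let every row of $\bar A$ be the same unit vector $v\perp x$. Let $\bar y$ be the mean of the $y_i$. The truncated spectral matrix of [1] is $\frac1m\sum_iT_ia_ia_i^\top$, with weights $0\le T_i\le9\bar y$ whose mean $\bar T$ is typically of order $\bar y$. This matrix is within $O(\sigma\bar y)$ of $\bar Tvv^\top$. For small $\sigma$, its leading eigenvector is nearly orthogonal to $x$, however large $m$ is.

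### 1.4 Main results

Running times count real arithmetic operations, roundings, table look-ups, and draws of uniform or Gaussian variables.

**Theorem 1 (Exact recovery).** *There are universal constants $c_0,\dots,c_3>0$ with the following property. Assume (3) and*

$$m\ge c_0\,n/\sigma^2 .$$

*With probability at least $1-c_1e^{-c_2m}$ over $G$, the following holds for all $x\neq0$ simultaneously. On the data (1), the initialization of Algorithm 1 ends after an expected $O(\sigma^{-49}mn\log n)$ operations. Each later iteration costs $O(mn)$, and*

$$\operatorname{dist}(z^{(t)},x)\le\tfrac12(1-c_3\sigma^4)^t\|x\|\qquad\text{for all }t\ge0.$$

**Theorem 2 (Stability).** *There is a universal $c_4>0$ such that, on the event of Theorem 1, the following holds for all $x\ne0$ and all $\eta$ with $\|\eta\|_{\rm av}\le c_4\sigma^8\|x\|^2$. On the data (2), Algorithm 1 has the same cost, and*

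$$\operatorname{dist}(z^{(t)},x)\le\frac{C\|\eta\|_{\rm av}}{\sigma^2\|x\|}+\tfrac12(1-c_3\sigma^4)^t\|x\|\qquad\text{for all }t\ge0.$$

Thus, for any fixed $\sigma$, every perturbed design enjoys the sample size, running time and stability that [1] proves for Gaussian designs, up to constants. Since $\|\eta\|_{\rm av}\le\|\eta\|/\sqrt m\le\|\eta\|_\infty$, the case $\bar A=0$, $\sigma=1$ gives the bounds of Theorems 1 and 2 in [1]. The factor $\sigma^{-2}$ in the error is unavoidable, as one sees by taking $\bar A=0$ and comparing $x$ with a nearby multiple of $x$.

The factor $\sigma^{-2}$ in the *sample size* is a different matter. Proposition 1 below shows that $O(n)$ equations determine $x$ stably for every $\sigma$. Our third theorem gives evidence that efficient algorithms need more.

Take $\mathbb F=\mathbb R$ and $\sigma\le1/2$. Under the law $\mathsf P$, draw $x$ uniformly from the unit sphere and set

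$$\bar a_i=\sqrt{1-\sigma^2}\,\big(s_ix+(I-xx^\top)g_i'\big),\qquad a_i=\bar a_i+\sigma g_i,\qquad y_i=(a_i^\top x)^2.$$

The $s_i$ are uniform signs, the $g_i,g_i'$ are standard Gaussian vectors, and all are independent. For $m\ge n$ we have $\|\bar A\|\le4\sqrt m$ with probability at least $1-e^{-m/2}$. In that case $A/4$ follows (3) with parameter $\sigma/4$.

Under the law $\mathsf Q$, the vector $y$ has the same distribution, but $A$ is an independent standard Gaussian matrix. For $m>n$ this system is almost surely inconsistent, so a solver distinguishes $\mathsf P$ from $\mathsf Q$.

**Theorem 3 (Low-degree lower bound).** *Let $K\ge6$, $n\le m\le n/(4K\sigma^2)$ and $D\le n^2/(6K^2m)$. Let $F\in L^2(\mathsf Q)$ be a polynomial of degree at most $D$ in $A$, with coefficients depending arbitrarily on $y$. Then*

$$(\mathbb E_{\mathsf P}F-\mathbb E_{\mathsf Q}F)^2\le\frac6K\operatorname{Var}_{\mathsf Q}F.$$

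In particular, if $n\le m=o(n/\sigma^2)$, then polynomials of degree $\sigma^2n$ have vanishing advantage: take $K=\frac13\sqrt{n/(m\sigma^2)}$. This is the standard form of evidence against efficient noise-tolerant algorithms [12], and the instance is a variant of the planted vector problems in [13, 14]. It is not a lower bound for all algorithms. Lattice reduction solves noiseless real Gaussian systems from $n+1$ equations, although its guarantees allow only exponentially small noise [15, 16].

To our knowledge, no earlier result gives efficient, stable recovery from $O(n)$ equations under (3), even through PhaseLift. The closest models are the semi-random ones for sparse recovery and matrix sensing [17, 18]. They assume that a well-behaved subsystem is hidden among the equations, whereas in (3) the adversary may dominate every row.

The optimization tools we use are known. The loop is the subgradient method of [19] for the loss studied in [7]. The initialization uses matrix exponentiated gradients [20], Gaussian sketches [21], and a table look-up device in the spirit of [22]. The new ingredient is inequality (8) below. Its proof combines a geometric observation about ellipsoids with margin bounds from the theory of boosting [23, 24].

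## 2 Algorithm: Lifted Initialization and Subgradient Refinement

### 2.1 Subgradient stage

We use the loss and subgradient

$$f(z)=\|\mathcal A(zz^*)-y\|_{\rm av},\qquad g(z)=\frac2m\sum_{i=1}^m\operatorname{sgn}(|a_i^*z|^2-y_i)\,a_ia_i^*z .$$

Computing $g(z)$ takes two matrix-vector products. The weights are bounded, so the operator norm of $A$ controls the step even when individual rows have high leverage.

### 2.2 Lifted initialization

A spectral method fixes a weight for each equation in advance. We instead learn the weights, adjusting each according to whether the current fit overshoots or undershoots its equation. The fit is a matrix exponential, accessed only through a thin random factor. This stage runs on a rounded copy $\tilde A$ of $A$, with associated map $\tilde{\mathcal A}$, because products with $\tilde A$ can be computed faster by a factor of $\log n$.

---

**Algorithm 1.** **Input:** $A$, $y$, $\sigma$. Put $\bar y=\frac1m\sum_iy_i$.

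**Initialization.** Repeat the following trial, with fresh randomness, until it accepts.

1. Round each real coordinate of $A$, independently and without bias, to one of the two nearest multiples of $\omega$. Call the result $\tilde A$.
2. Set $\Lambda_0=0\in\mathbb R^m$. For $0\le t<T$, draw a real standard Gaussian $n\times k$ matrix $\Gamma_t$ and put
$$Z_t=-\frac{\omega}{2m}\tilde A^*\operatorname{diag}(\Lambda_t)\tilde A,\qquad W_t=\sqrt{\frac{\bar y}{2Lnk}}\;q(Z_t)\Gamma_t,$$
$$\Lambda_{t+1}=\Lambda_t+\operatorname{sgn}\big(\tilde{\mathcal A}(W_tW_t^*)-y\big).$$
3. Let $W$ be the $W_t$ minimizing $\|\tilde{\mathcal A}(W_tW_t^*)-y\|_{\rm av}$, and let $X=WW^*$. Reject if $W=0$. Among the nonzero columns $w$ of $W$, choose one maximizing $w^*Xw/\|w\|^2$. Put $z=Xw/\sqrt{w^*Xw}$.
4. Accept $z^{(0)}=z$ if $f(z)\le\alpha^2\|z\|^2/(16L)$.

**Loop.** For $t=0,1,\dots$, set
$$z^{(t+1)}=z^{(t)}-\frac{2\rho}{L}(1-\rho)^t\,g(z^{(t)}).$$

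---

The matrices $Z_t$ and $X$ are never formed explicitly.

### 2.3 Choice of algorithmic parameters

With $c_*$ from Lemma 1 and a sufficiently small universal $c_\omega>0$, we take

$$L=64,\qquad \alpha=\frac{c_*\sigma^2}{2},\qquad \rho=\frac{\alpha^2}{512L^2},\qquad \omega=c_\omega\sigma^8, \tag{4}$$

$$T=\big\lceil\omega^{-2}\log(4Ln/\alpha)\big\rceil,\qquad k=\lceil32\,\omega^{-2}\rceil. \tag{5}$$

The polynomial $q$ is the Taylor polynomial of the exponential at zero, of degree $\lceil4\omega LT\rceil$. No parameter depends on $\|x\|$ or on the noise level.

## 3 Exact recovery and stability

We prove Theorems 1 and 2 together, writing $\nu=\|\eta\|_{\rm av}$. The randomness of $G$ enters only through the first of three propositions.

**Proposition 1 (Regularity conditions).** *Assume (3). If $m\ge Cn$, then with probability at least $1-Ce^{-cm}$,*

$$\|A\|\le7\sqrt m, \tag{6}$$

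$$\|\mathcal A(zz^*-xx^*)\|_{\rm av}\ge\alpha\max\{\|x\|,\|z\|\}\operatorname{dist}(z,x)\qquad\text{for all }x,z. \tag{7}$$

*If $m\ge Cn/\sigma^2$, then with probability at least $1-Ce^{-cm}$ we also have*

$$\|\mathcal A(X-xx^*)\|_{\rm av}\ge c\,\sigma^4\|X-xx^*\|_*\qquad\text{for all }x\text{ and all }X\succeq0. \tag{8}$$

Inequality (8) also shows that the convex program $\min_{X\succeq0}\|\mathcal A(X)-y\|_1$ is exact and stable under (3). We will often use that (6) implies $\|\mathcal A(H)\|_{\rm av}\le L\|H\|_*$ for Hermitian $H$. Likewise, (7) with $x=0$ implies $A^*A/m\succeq\alpha I$.

**Proposition 2 (Local error contraction).** *Assume (6), (7), $\nu\le\alpha^2\|x\|^2/(64L)$ and $\operatorname{dist}(z^{(0)},x)\le\alpha\|x\|/(4L)$. Then, for all $t\ge0$,*

$$\operatorname{dist}(z^{(t)},x)\le\max\Big\{\frac{\alpha}{4L}(1-\rho)^t\|x\|,\ \frac{16\nu}{\alpha\|x\|}\Big\}.$$

**Proposition 3 (Initialization).** *Assume (6)–(8), $m\geq n$ and $\nu\le c_4\sigma^8\|x\|^2$, with $c_4$ sufficiently small. Each trial costs $O(\sigma^{-49}mn\log n)$ and accepts with probability at least $4/5$. Every accepted vector obeys $\operatorname{dist}(z^{(0)},x)\le\alpha\|x\|/(4L)$.*

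These propositions and (4) give Theorem 2, and Theorem 1 is the case $\nu=0$. Proposition 3 is proved in Appendix A.

### 3.1 Preliminary facts

The first fact compares a quadratic form with its gradient. Comparisons of this kind appear in the work of Kane [25].

**Lemma 1.** *There is a universal $c_*\in(0,1)$ with the following property. Let $H$ be Hermitian, and let $a=\bar a+\sigma\xi$, where $\bar a$ is fixed and $\xi$ has i.i.d. $\mathcal N(0,1)$ real coordinates. With probability at least $0.99$,*

$$|a^*Ha|\ge c_*\max\{\sigma\|Ha\|,\ \sigma^2\|H\|_F\}.$$

*Proof.* Assume $H\neq0$. In real coordinates, $p=a^*Ha$ is the quadratic form of a symmetric matrix $H_{\mathbb R}$ with $\|H_{\mathbb R}a\|=\|Ha\|$ and $\|H_{\mathbb R}\|_F\ge\|H\|_F$. Hence

$$\mathbb Ep^2\ge\operatorname{Var}p=4\sigma^2\|H\bar a\|^2+2\sigma^4\|H_{\mathbb R}\|_F^2\ge2\sigma^2\,\mathbb E\|Ha\|^2\ge2\sigma^4\|H\|_F^2 .$$

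The Carbery–Wright inequality [26] states that a nonzero polynomial of degree at most two in Gaussian variables satisfies $\mathbb P\{|p|\le\varepsilon(\mathbb Ep^2)^{1/2}\}\le C\sqrt\varepsilon$. Choose $\varepsilon$ to make this at most $0.005$. By Markov's inequality, $\|Ha\|^2\le200\,\mathbb E\|Ha\|^2$ with probability at least $0.995$. On both events the claim holds. ∎

Call a class of subsets of $\mathbb F^n$ *simple* if it has $O(n)$ real parameters and membership is a fixed Boolean combination of $O(1)$ polynomial inequalities of degree $O(1)$. Such a class has VC dimension $O(n)$ [27, Theorem 2.2]. The second fact is the margin bound of [23, 24], for rows that need not be identically distributed.

**Lemma 2.** *Let $a_1,\dots,a_m$ be independent, let $\mathcal C$ be simple, and let $\psi:[0,1]\to[0,1]$ be $B$-Lipschitz. With probability at least $1-e^{-m/5000}$,*

$$\frac1m\sum_i\psi(\varphi(a_i))\ge\frac1m\sum_i\mathbb E\,\psi(\varphi(a_i))-CB\sqrt{\frac nm}-0.01$$

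*simultaneously for all functions $\varphi(a)=\mathbb P_S\{a\in S\}$, where $S$ is a random member of $\mathcal C$ with any distribution.*

*Proof.* Let $\varepsilon_i$ be independent uniform signs. Symmetrization and the contraction principle bound the expected supremum of the deficit by

$$2B\,\mathbb E\sup_\varphi\frac1m\sum_i\varepsilon_i\varphi(a_i)=2B\,\mathbb E\sup_{S\in\mathcal C}\frac1m\sum_i\varepsilon_i\mathbf 1_S(a_i).$$

The equality holds because each $\varphi$ is an average of indicators. For any fixed points, a class of VC dimension $d$ has Rademacher average at most $C\sqrt{d/m}$ [28, Section 8.3]. Finally, changing one $a_i$ changes the supremum of the deficit by at most $1/m$, so McDiarmid's inequality gives the stated probability. ∎

### 3.2 Proof of the regularity conditions

The real and imaginary parts of $G$ each have norm at most $3\sqrt m$ with probability at least $1-e^{-m/2}$. This gives (6).

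Apply Lemma 2 with $\psi$ the identity and with the simple class of sets $\{a:|a^*(zz^*-xx^*)a|\ge r\}$. By Lemma 1, when $m\ge Cn$, with the required probability all pairs $x,z$ satisfy

$$|a_i^*(zz^*-xx^*)a_i|\ge c_*\sigma^2\|zz^*-xx^*\|_F\quad\text{for at least }0.9m\text{ indices }i. \tag{9}$$

With $s=\|x\|^2+\|z\|^2$ and $p=|z^*x|$, we have

$$\|zz^*-xx^*\|_F^2\ge\tfrac12(s-2p)(s+2p)\ge\tfrac12s\operatorname{dist}^2(z,x).$$

Since $0.9/\sqrt2>1/2$, inequality (7) follows.

The same argument cannot give (8), because $X$ has order $n^2$ parameters. We will reduce that number to $O(n)$ by averaging.

The case $x=0$ follows from $A^*A/m\succeq\alpha I$, so by homogeneity assume $\|x\|=1$. Associate with $X$ the compact ellipsoid

$$\mathcal E=\{z\in\mathbb F^n:zz^*\preceq X\}.$$

Let $z$ be the point of $\mathcal E$ nearest to $x$. Write

$$\delta=\|x-z\|\le1,\qquad X=zz^*+VV^*,\qquad H=X-xx^*.$$

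Steps 1–3 prove that, uniformly in $x$ and $X$,

$$\|\mathcal A(H)\|_{\rm av}\ge c_*^2\sigma^2\delta/8. \tag{10}$$

We may assume $\delta>0$. For a vector $a$, put

$$b=|a^*x|,\qquad u=|a^*z|,\qquad N=\sqrt{a^*Xa},\qquad \tau=\|V^*a\|^2=N^2-u^2.$$

Also set $\theta=c_*\sigma\delta/6$ and $\kappa=\theta/(21\delta)=c_*\sigma/126$.

**Step 1: a fixed ellipsoid that misses $x$ violates most equations.** Suppose $b>0$, and let $\mu=\max\{N,b\}$. By Cauchy–Schwarz, $Xaa^*X\preceq N^2X$. Therefore the point

$$z'=\frac{a^*x}{b\mu}\,Xa=\frac b\mu\,x+\frac{a^*x}{b\mu}\,Ha$$

lies in $\mathcal E$. It follows that

$$\delta\le\|x-z'\|\le\frac{|N-b|}{b}+\frac{\|Ha\|}{\mu}. \tag{11}$$

Apply Lemma 1 to $xx^*$ and to $H$. For each $i$, with probability at least $0.98$, the vector $a=a_i$ satisfies $b\ge c_*\sigma$ and

$$c_*\sigma\|Ha\|\le|N^2-b^2|\le2\mu|N-b|.$$

Then (11) gives $|N-b|\ge c_*\sigma\delta/3=2\theta$.

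Moreover, $|b-u|\le|a^*(x-z)|$, and (3) gives $\frac1m\sum_i\mathbb E|a_i^*(x-z)|^2\le3\delta^2$. By Markov's inequality, the set

$$\mathcal G=\{a:\ |N-b|\ge2\theta,\ \ |b-u|\le20\delta\}$$

satisfies

$$\frac1m\sum_i\mathbb P\{a_i\in\mathcal G\}\ge0.97. \tag{12}$$

**Step 2: low-rank tests detect the violation with a margin.** Let $\gamma$ be a circular complex Gaussian vector with $\mathbb E\gamma\gamma^*=I$, also when $\mathbb F=\mathbb R$. Then $|a^*V\gamma|^2$ is distributed as $\tau$ times a standard exponential variable. Define $s_\pm=(b\pm\theta)^2-u^2$ and

$$\varphi_+(a)=\mathbb P_\gamma\{|a^*V\gamma|^2>s_+\},\qquad \varphi_-(a)=\mathbb P_\gamma\{|a^*V\gamma|^2<s_-\}.$$

If $\tau\le s_+$, then $\varphi_+\le e^{-1}$. If $\tau\ge s_-$, then $\varphi_-\le1-e^{-1}$. Hence, for every $a$,

$$\varphi_+>e^{-1}\ \Rightarrow\ N>b+\theta,\qquad\quad \varphi_->1-e^{-1}\ \Rightarrow\ N<|b-\theta|. \tag{13}$$

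Conversely, let $a\in\mathcal G$. There are two cases.

- Suppose $N\ge b+2\theta$. Then
$$\tau-s_+=N^2-(b+\theta)^2\ge\theta(N+b+\theta)>0,$$
while $s_+=(b+\theta-u)(b+\theta+u)\le21\delta(N+b+\theta)$. If $s_+\le0$, then $\varphi_+=1$. Otherwise $\tau\ge(1+\kappa)s_+$. In either case,
$$\varphi_+\ge e^{-1/(1+\kappa)}\ge e^{-1}+\kappa/6.$$
- Suppose $N\le b-2\theta$. Then
$$s_--\tau=(b-\theta)^2-N^2\ge\theta(b-\theta+N)>0,$$
while $s_-\le20\delta(b-\theta+N)$. Thus $s_->0$ and $s_-\ge(1+\kappa)\tau$, so
$$\varphi_-\ge1-e^{-(1+\kappa)}\ge1-e^{-1}+\kappa/6.$$

Let $\psi_+$ rise linearly from $0$ to $1$ on $[e^{-1},e^{-1}+\kappa/6]$ and be constant on either side. Define $\psi_-$ in the same way, starting at $1-e^{-1}$. The two conclusions in (13) are mutually exclusive. We have therefore shown that

$$\mathbf 1_{\mathcal G}\le\psi_+(\varphi_+)+\psi_-(\varphi_-)\le\mathbf 1\{N>b+\theta\ \text{ or }\ N<|b-\theta|\}. \tag{14}$$

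**Step 3: uniformity.** The function $\varphi_+$ is an average, over $v=V\gamma$, of indicators of the sets

$$\{a:\ |a^*v|^2+|a^*z|^2>(|a^*x|+\theta)^2\}.$$

These sets have the $O(n)$ real parameters $(v,z,x,\theta)$. Isolating the term $2\theta|a^*x|$ and squaring shows that they form a simple class. The same holds for $\varphi_-$. The functions $\psi_\pm$ do not depend on $x$ or $X$, and they are $O(1/\sigma)$-Lipschitz.

Apply Lemma 2 twice, and use (12) and (14). With probability at least $1-2e^{-m/5000}$, for all $x$ and $X$, the fraction of rows with $N>b+\theta$ or $N<|b-\theta|$ is at least

$$0.95-\frac C\sigma\sqrt{\frac nm}\ \ge\ 0.9 .$$

This is the only place where $m\gtrsim n/\sigma^2$ is needed.

By (9) for the pair $(x,0)$, at least $0.9m$ rows satisfy $b\ge c_*\sigma\ge\theta$. So at least $0.8m$ rows satisfy $|N^2-b^2|\ge\theta b\ge c_*^2\sigma^2\delta/6$. This proves (10).

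**Step 4: conclusion.** Since $\|z\|\le2$, we have $\|zz^*-xx^*\|_*\le3\delta$. Hence

$$\alpha\operatorname{tr}(VV^*)\le\|\mathcal A(VV^*)\|_{\rm av}\le\|\mathcal A(H)\|_{\rm av}+3L\delta .$$

Together with (10), this yields

$$\|H\|_*\le3\delta+\operatorname{tr}(VV^*)\lesssim\sigma^{-4}\|\mathcal A(H)\|_{\rm av},$$

which is (8). ∎

### 3.3 Proof of local error contraction

By homogeneity, take $\|x\|=1$. Put

$$r_t=\frac\alpha{4L}(1-\rho)^t,\qquad R_t=\max\{r_t,\ 16\nu/\alpha\}\le r_0 .$$

The step size at time $t$ equals $\alpha r_t/(64L^2)$. We show by induction that $\operatorname{dist}(z^{(t)},x)\le R_t$.

Let $z=z^{(t)}$. Choose the phase of $x$ so that $h=z-x$ has norm $d=\operatorname{dist}(z,x)\le R_t$. Since $\|g(z)\|\le2L\|z\|\le4L$, the step has length at most $r_t/4$. If $d\le R_t/2$, the new error is at most $3R_t/4\le R_{t+1}$.

Now let $d>R_t/2$. The identity $2\operatorname{Re}(z^*a_ia_i^*h)=|a_i^*z|^2-|a_i^*x|^2+|a_i^*h|^2$ and (7) give

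$$\operatorname{Re}\,g(z)^*h\ge f(z)-\nu-Ld^2\ge\alpha d-2\nu-Ld^2\ge\frac{\alpha d}2\ge\frac{\alpha r_t}4 .$$

Therefore

$$\operatorname{dist}^2(z^{(t+1)},x)\le d^2-\frac{\alpha^2r_t^2}{128L^2}+\frac{\alpha^2r_t^2}{256L^2}\le R_t^2-2\rho r_t^2 .$$

If $R_t=r_t$, the right side is at most $r_{t+1}^2$. Otherwise it is at most $(16\nu/\alpha)^2$. This completes the induction. ∎

## 4 Low-degree lower bound

This section proves Theorem 3. Under $\mathsf P$ and given $x$, the rows are independent, and $a_i$ is the sum of $w_ix$ and an independent standard Gaussian vector in $x^\perp$. Here $w_i$ has the law of $w=\sqrt{1-\sigma^2}\,s+\sigma\xi$, with $s$ a uniform sign and $\xi\sim\mathcal N(0,1)$. In particular, $y=(w_i^2)_i$ is independent of $x$.

Let $h_j$ be the orthonormal Hermite polynomials, and let $H_J$ be their products, indexed by multi-indices $J$. Expand $F=\sum_{|J|\le D}F_J(y)H_J(A)$. The term $J=0$ has the same mean under both laws. Cauchy–Schwarz therefore gives

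$$(\mathbb E_{\mathsf P}F-\mathbb E_{\mathsf Q}F)^2\le S\cdot\operatorname{Var}_{\mathsf Q}F,\qquad S=\mathbb E_y\sum_{0<|J|\le D}\big(\mathbb E_{\mathsf P}[H_J(A)\mid y]\big)^2 .$$

For a single row and a multi-index $I\in\mathbb N^n$ with $|I|=j$, the Hermite generating function gives

$$\mathbb E[H_I(a_i)\mid x,w_i]=\sqrt{j!/I!}\;x^Ih_j(w_i).$$

Given $y_i$, the sign of $w_i$ is uniform, so odd $j$ contribute nothing. Introduce an independent copy $x'$ of $x$, and use $\sum_{|I|=j}(j!/I!)\,x^Ix'^I=\langle x,x'\rangle^j$. We obtain

$$S=\sum_{1\le d\le D/2}\mathbb E\langle x,x'\rangle^{2d}\cdot[u^d]\Big(1+\sum_{j\ge1}\beta_ju^j\Big)^m,\qquad \beta_j=\mathbb E\,h_{2j}(w)^2,$$

where $[u^d]$ extracts the coefficient of $u^d$.

We need three bounds. First, $\mathbb E\langle x,x'\rangle^{2d}\le(2d-1)!!/n^d\le(d/n)^d$. Second, $\beta_1=\frac12\mathbb E(w^2-1)^2\le2\sigma^2$. Third, Cramér's inequality $|h_j(w)|\le1.09\,e^{w^2/4}$ [29, 22.14.17] gives

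$$\beta_j\le1.2\,\mathbb Ee^{w^2/2}=1.2\sqrt{e/(1-\sigma^2)}\le3 .$$

The power series has nonnegative coefficients. For $0<u\le1/2$, its $d$th coefficient is thus at most $u^{-d}\exp(2m\sigma^2u+6mu^2)$. Choose $u=Kd/n$, which is at most $1/2$ by the hypotheses. The $d$th term of $S$ is then at most

$$K^{-d}\exp\Big(\frac{2Km\sigma^2}{n}\,d+\frac{6K^2md}{n^2}\,d\Big)\le(e/K)^d .$$

Summing gives $S\le e/(K-e)\le6/K$. ∎

## 5 Discussion

Fast recovery from $O(n)$ quadratic equations needs no distributional assumption beyond a perturbation of constant relative size. As the perturbation shrinks, the sample size $n/\sigma^2$ grows from order $n$ to order $n^2$, where linear algebra alone recovers $xx^*$.

The guarantees are theoretical. We have not optimized the constants, and we do not improve the threshold $1.13$ for purely Gaussian designs. The powers of $\sigma$ in the running time and in the admissible noise level are probably far from sharp. For comparison, conjugate gradients solves a linear system with the design (3) in $O(\sigma^{-1}\log(1/(\sigma\epsilon)))$ iterations. We leave open whether quadratic systems admit a similar dependence on $\sigma$.

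## A Initialization

This appendix proves Proposition 3.

### A.1 Rounding and fast multiplication

**Lemma 3.** *Assume (6) and $m\ge n$. With probability at least $0.9$, $\|\tilde A-A\|\le C\omega\sqrt m$. After $O(mn/\omega)$ operations of preprocessing, a product of $\tilde A$ or $\tilde A^*$ with a vector costs $O(mn/(\omega\log n))$.*

*Proof.* Treat real and imaginary parts separately. The entries of $\tilde A-A$ are independent, centered and bounded by $\omega$, so the norm bound is standard [28, Theorem 4.4.5].

The integer matrix $B=\tilde A/\omega$ satisfies $\sum_{ij}|B_{ij}|\le\sqrt{mn}\,\|A\|_F/\omega+mn\le8mn/\omega$. Let $\ell=\lceil\frac16\log_2n\rceil$, and cut each row into blocks of length $\ell$, padding with zeros.

Call a vector in $\mathbb Z^\ell$ a *pattern* if its $\ell_1$ norm is at most $\ell$. Writing signs as bits and magnitudes in unary encodes a pattern in $3\ell$ bits, so there are at most $8^\ell\le8\sqrt n$ patterns. A block of $\ell_1$ norm $s$ splits greedily into $\lceil s/\ell\rceil$ patterns. This represents $B$ by $O(mn/(\omega\ell))$ pattern codes, found in time $O(mn/\omega)$.

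To compute $Bv$, tabulate the inner product of every pattern with every block of $v$. This costs $O(n^{3/2})=O(mn/\ell)$. Then add one table entry per code. To compute $B^\top v$, first accumulate the coefficient of each pattern at each block position, and then expand the patterns. The cost is the same. ∎

On the event of Lemma 3 we have $\|\tilde A\|^2\le Lm$, provided $c_\omega$ is small. Applying Cauchy–Schwarz to each rank-one term of $X$ also gives

$$\|\tilde{\mathcal A}(X)-\mathcal A(X)\|_{\rm av}\le C\omega\operatorname{tr}X\qquad\text{for all }X\succeq0. \tag{15}$$

### A.2 Fitting the data

**Lemma 4.** *Under the hypotheses of Proposition 3, condition on a matrix $\tilde A$ satisfying the norm bound of Lemma 3. Put $D_t=\|\tilde{\mathcal A}(W_tW_t^*)-y\|_{\rm av}$. Then*

$$\mathbb E\min_{t<T}D_t\lesssim\omega\|x\|^2+\nu .$$

*Proof.* By homogeneity, take $\|x\|=1$. Then $\alpha/2\le\bar y\le\|y\|_{\rm av}\le2L$. By (15), $\tilde\nu:=\|\tilde{\mathcal A}(xx^*)-y\|_{\rm av}\le\nu+C\omega$. Define

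$$X_t=\frac{\bar y}{2Ln}e^{2Z_t},\qquad P_t=\|\tilde{\mathcal A}(X_t)\|_{\rm av},\qquad E_t=\|\tilde{\mathcal A}(W_tW_t^*-X_t)\|_{\rm av}.$$

Let $\mathbb E_t$ denote expectation over $\Gamma_t$ given the past.

*Sketching error.* We have $\|Z_t\|\le R:=\omega LT/2$, and $R\ge1/\omega$. Since $q$ has degree $d\ge8R$, its relative error on $[-R,R]$ is at most

$$e^{2R}\frac{R^{d+1}}{(d+1)!}\le e^{-6R}\le\frac\omega6 .$$

Thus $\mathbb E_tW_tW_t^*$ lies between $(1-\omega/2)X_t$ and $(1+\omega/2)X_t$. Each coordinate of $\tilde{\mathcal A}(W_tW_t^*)$ has conditional standard deviation at most $\sqrt{2/k}\le\omega/4$ times its conditional mean. It follows that $\mathbb E_tE_t\le\omega P_t$. Since $P_t\le D_t+E_t+2L$, we also get

$$P_t\le2\,\mathbb E_tD_t+4L. \tag{16}$$

*Potential.* Put $\Phi_t=\operatorname{tr}X_t-x^*(\log X_t)x-1$. Jensen's inequality gives $\operatorname{tr}X_t\ge\exp(x^*(\log X_t)x)$, so $\Phi_t\ge0$. By (5), $\Phi_0\le\log(4Ln/\alpha)\le\omega^2T$.

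We have $\log X_{t+1}=\log X_t-\omega M_t$, where

$$M_t=\frac1m\tilde A^*\operatorname{diag}(\Lambda_{t+1}-\Lambda_t)\tilde A .$$

This matrix obeys $\|M_t\|\le L$ and $M_t^2\preceq L\tilde A^*\tilde A/m$. The Golden–Thompson inequality $\operatorname{tr}e^{U+U'}\le\operatorname{tr}(e^Ue^{U'})$ for Hermitian matrices, together with $e^{-s}\le1-s+s^2$ for $|s|\le1$, gives

$$\Phi_{t+1}-\Phi_t\le-\omega\operatorname{tr}\big(M_t(X_t-xx^*)\big)+L\omega^2P_t .$$

By the choice of signs in Algorithm 1, the trace on the right is at least $D_t-E_t-\tilde\nu$. Using (16) and $\omega\le1/(4L+4)$, we obtain

$$\mathbb E_t\Phi_{t+1}-\Phi_t\le-\frac\omega2\,\mathbb E_tD_t+\omega\tilde\nu+C\omega^2 .$$

Summing over $t<T$ yields $\frac1T\sum_t\mathbb ED_t\le2\Phi_0/(\omega T)+2\tilde\nu+C\omega\lesssim\omega+\nu$. ∎

### A.3 Proof of Proposition 3

Again take $\|x\|=1$.

*A trial usually accepts.* By Lemmas 3 and 4 and Markov's inequality, with probability at least $0.8$ both (15) and $\min_tD_t\lesssim\omega+\nu$ hold. For the selected $X=WW^*$, inequalities (8) and (15) then give

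$$c\sigma^4\|X-xx^*\|_*\le C(\omega+\nu)+C\omega\big(1+\|X-xx^*\|_*\big).$$

For small $c_\omega$, this implies $\|X-xx^*\|_*\lesssim(c_\omega+c_4)\sigma^4$.

Average the quotients $w^*Xw/\|w\|^2$ over the nonzero columns of $W$, with weights proportional to $\|w\|^2$. The result is $\operatorname{tr}X^2/\operatorname{tr}X$. For the selected column, Cauchy–Schwarz therefore gives

$$\|z\|^2=\frac{w^*X^2w}{w^*Xw}\ge\frac{w^*Xw}{\|w\|^2}\ge\frac{\|X\|^2}{\operatorname{tr}X}.$$

Since $zz^*\preceq X$, it follows that

$$\|X-zz^*\|_*=\operatorname{tr}X-\|z\|^2\le2(\operatorname{tr}X-\|X\|)\le2\operatorname{tr}\big((I-xx^*)X\big)\le2\|X-xx^*\|_* .$$

Thus $\zeta:=\|zz^*-xx^*\|_*\lesssim(c_\omega+c_4)\sigma^4$. We have $f(z)\le L\zeta+\nu$ and $\|z\|^2\ge1-\zeta$. Because $\alpha^2\asymp\sigma^4$, the trial accepts when $c_\omega$ and $c_4$ are small enough.

*Every accepted vector is accurate.* Let $r=\max\{1,\|z\|\}$. By (7) and the acceptance rule,

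$$\alpha r\operatorname{dist}(z,x)\le f(z)+\nu\le\frac{\alpha^2r^2}{8L}.$$

Since $r\le1+\operatorname{dist}(z,x)$, this forces $r\le2$. Hence $\operatorname{dist}(z,x)\le\alpha/(4L)$.

*Cost.* A trial uses $O(Tk\cdot\omega T)=O(\omega^{-5}\log^2(n/\sigma))$ products with $\tilde A$ or $\tilde A^*$. By Lemma 3, these cost

$$O\big(\omega^{-6}\log^2(2/\sigma)\,mn\log n\big)=O(\sigma^{-49}mn\log n).$$

The preprocessing, the extraction of $z$ and the acceptance test cost $O(mn/\omega+nk^2)$, which is smaller. ∎
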